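# NONNEGATIVE STEP-SIZES CANNOT REPLACE INERTIA IN THE CONSTRAINED CENSOR-SEGAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the acceleration that inertia gives the Censor-Segal algorithm can be obtained from step-sizes alone. We construct a single solvable split common fixed-point problem in a Hilbert space, given by a metric projection and a proximity operator, on which every sequence of nonnegative step-sizes leaves a residual of at least $ck^{-0.965}$ after $k$ iterations. With suitable inertia the residual is $O(1/k)$. The problem is fixed in advance, so the step-sizes may be adaptive, random, or optimized with full knowledge of the data. In particular, no such rule gives the projected gradient method Nesterov's worst-case rate. A finite-horizon bound is also proved for the CQ algorithm on inconsistent split feasibility problems.

**Key Words and Phrases:** Split common fixed-point problem, Censor-Segal algorithm, inertia, self-adaptive step-size, projected gradient method, lower bound.

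**2020 Mathematics Subject Classification:** 47J25, 47H09, 65K05, 90C25, 90C60.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given mappings $U$ on $H_1$ and $T$ on $H_2$, with fixed point sets $F(U)$ and $F(T)$, the split common fixed-point problem (SCFP) asks for a point

$$\bar x\in F(U)\quad\text{such that}\quad A\bar x\in F(T).\tag{1.1}$$

For firmly quasi-nonexpansive mappings, Censor and Segal [10] proposed the iteration

$$x^{k+1}=U\big(x^k-\tau_kA^*(I-T)Ax^k\big)\tag{1.2}$$

with a constant step-size in $(0,2/\|A\|^2)$. When $U=P_C$ and $T=P_Q$ are metric projections, (1.1) is the split feasibility problem (SFP) and (1.2) is the CQ algorithm of Byrne [9].

Two devices are commonly used to make (1.2) faster. The first is a variable step-size, such as the self-adaptive choice

$$\tau_k=\rho_k\frac{\|(I-T)Ax^k\|^2}{\|A^*(I-T)Ax^k\|^2},\tag{1.3}$$

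which goes back to López *et al.* [14] and can be far larger than $2/\|A\|^2$. The second is inertia:

$$\left[\begin{array}{l}w^k=x^k+\theta_k(x^k-x^{k-1})\\ x^{k+1}=U\big(w^k-\tau_kA^*(I-T)Aw^k\big).\end{array}\right.\tag{1.4}$$

Cui, Zhang and Ceng [11] combined the two devices with the aim of gaining speed, and proved weak convergence. Their work raises a basic question. Is inertia needed at all, or could a sufficiently good step-size rule do as well?

The question is most meaningful on a class where inertia is known to help. Let $A=I$ and $U=P_C$, and let $T$ be a proximity operator. Then $I-T=\nabla f$ for a convex function $f$ with 1-Lipschitz gradient, and (1.2) becomes the projected gradient method

$$x^{k+1}=P_C\big(x^k-\tau_k\nabla f(x^k)\big).\tag{1.5}$$

With $\tau_k=1$ and Nesterov's parameters $\theta_k\to1$, the inertial algorithm (1.4) satisfies

$$\tfrac12\|(I-T)x^k\|^2\le f(x^k)-f(\bar x)\le\frac{2\|x^0-\bar x\|^2}{(k+1)^2}\tag{1.6}$$

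for every solution $\bar x$; see Beck and Teboulle [6, Theorem 4.4].

Step-sizes alone can achieve a good deal. For linear problems, Young's Chebyshev steps [19] are fully accelerated. For separable strongly convex functions without constraints, random steps attain the accelerated rate asymptotically [3]. The silver step-sizes of Altschuler and Parrilo [2] give partial acceleration in general, and Bok and Altschuler [8] obtained the order $k^{-1.27}$ in function value for (1.5). Without constraints, adaptive and randomized rules have recently beaten the silver exponent [1, 16], and [16] leaves the best randomized exponent open.

The lower bounds known to us concern either a particular rule, such as Polyak's step-size [13], or a schedule fixed in advance [15]. The hard problem is then chosen after the rule. Such bounds do not cover general randomized rules, or rules that examine the problem by line searches or other means.

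In this paper the problem is chosen first, and it is hard for all nonnegative step-sizes at once. We prove the following.

(i) There is one solvable SCFP of the above type on which $\|(I-T)x^k\|\ge ck^{-0.965}$ and $f(x^k)-f(\bar x)\ge ck^{-1.93}$ for every $k\ge1$ and all $\tau_0,\dots,\tau_{k-1}\ge0$ (Theorem 4.4).

(ii) For every large $\kappa$ there is a finite-dimensional strongly convex problem, with condition number at most $\kappa$, on which (1.5) needs $c\kappa^{0.518}$ iterations to halve the error (Corollary 4.3).

(iii) For every $N$ there is an inconsistent SFP on which the first $N$ iterates of the CQ algorithm stay at least $cN^{-1.93}$ above the least-squares value (Theorem 5.1).

The constraint is essential to the proof. We use it to make each gradient step partly implicit, in a direction that turns with the iterate, so that no step-size can annihilate the error. We make no claim for $U=I$, for consistent SFPs, or for negative step-sizes, and we do not claim that the exponents are sharp.

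## 2. Preliminaries

Throughout, $\mathbb C$ is regarded as a real Euclidean plane with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$.

**Definition 2.1** A *test problem* $(H,C,f,x^0)$ consists of a real Hilbert space $H$, a closed convex set $C\ni0$, a point $x^0\in C$, and a convex differentiable function $f:H\to\mathbb R$ with 1-Lipschitz gradient and $f(0)=\min_Hf=0$. Its *iterates* are given by (1.5), with arbitrary $\tau_k\ge0$.

**Lemma 2.2** [4] *For such an $f$, the mapping $T=I-\nabla f$ is a proximity operator, hence firmly nonexpansive, and*

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2,\quad\forall x,x'\in H.\tag{2.1}$$

A test problem is therefore an SCFP with $A=I$, $U=P_C$ and solution $0$. It satisfies the standing assumptions of [10, 11].

**Remark 2.3** Test problems can be scaled and added. Scaling by $\beta>0$ gives $(H,\beta C,\beta^2f(\cdot/\beta),\beta x^0)$ and multiplies all iterates and gradients by $\beta$.

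Countably many test problems with $\sum_j\|x_j^0\|^2<\infty$ have a direct sum, with function $\sum_jf_j(x_j)$ and constraints $x_j\in C_j$. This is well defined because $0\le f_j(x_j)\le\frac12\|x_j\|^2$ and $0\in C_j$. On the direct sum, (1.5) acts on each summand separately, with the same step-sizes.

**Lemma 2.4** [4] *Let $\varphi$ be a real-valued convex function on a Euclidean space and let $e(x)=\min_{x'}\{\varphi(x')+\frac14\|x-x'\|^2\}$. Then $e$ is convex and $\nabla e$ is $\frac12$-Lipschitz. The vector $v=\nabla e(x)$ belongs to $\partial\varphi(x-2v)$, and $\|v\|\le\|v'\|$ for every $v'\in\partial\varphi(x)$.*

**Lemma 2.5** *Let $0<\Lambda\le\frac12$ and $\xi_j=\frac{1+\Lambda}2+\frac{1-\Lambda}2\cos\frac{j\pi}N$ for $0\le j\le N$. Every real polynomial $P$ of degree at most $N$ satisfies*

$$|P(-\lambda)|\le e^{4N\sqrt\lambda}\max_j|P(\xi_j)|,\quad\forall\lambda\ge\Lambda.$$

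*Proof.* A polynomial of degree at most $N$ that is bounded by 1 at the points $\cos(j\pi/N)$ is bounded by $\cosh(N\operatorname{arcosh}s)$ at $\pm s$, for $s\ge1$; see [17]. The increasing affine map of $[\Lambda,1]$ onto $[-1,1]$ sends $-\lambda$ to $-s$, where

$$s=1+\frac{2(\lambda+\Lambda)}{1-\Lambda}\le1+8\lambda\le\cosh(4\sqrt\lambda).\qquad\square$$

**Lemma 2.6** *For $0<a<1$ and $w\in\mathbb C\setminus(-\infty,0]$,*

$$\int_0^\infty\log|1+wt|\,t^{-1-a}\,dt=\frac{\pi}{a\sin\pi a}\operatorname{Re}w^a.$$

*Proof.* For $w>0$, integration by parts reduces this to Euler's beta integral. Continue the corresponding identity for $\log(1+wt)$ analytically in $w$ and take real parts. $\square$

## 3. The proposed construction

On the function $\frac\lambda2x^2$, a gradient step multiplies the error by $1-t$, where $t=\lambda\tau$. This section builds a constrained problem on which the multiplier is approximately

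$$p(t)=\frac1{\sqrt2}\Big(\frac{b}{1+t}+(1-t)\bar b\Big),\qquad b=e^{i\pi/4}.\tag{3.1}$$

The curve $p$ arises from a proximal step on a convex minorant of $\frac12|u|^2$, as in model-based minimization [12]. Let $h(s)=s^2/2$ for $|s|\le1$ and $h(s)=|s|-\frac12$ otherwise. For $0\le\delta<1$ put

$$\ell_\delta(u)=\operatorname{Re}u-\tfrac12+(1-\delta)\,h(\langle b,u-1\rangle),\quad u\in\mathbb C.$$

This function is convex, its gradient is 1-Lipschitz, $|\nabla\ell_\delta|\le2$, and $|\nabla\ell_\delta-\nabla\ell_0|\le\delta$. Moreover, $\ell_\delta(0)<0$ and

$$\tfrac12|u|^2-\tfrac12|u-1|^2\le\ell_\delta(u)\le\tfrac12|u|^2-\tfrac\delta2|u-1|^2.\tag{3.2}$$

The vectors $b,\bar b$ are orthonormal and $1=(b+\bar b)/\sqrt2$. Since $\langle b,p(t)-1\rangle=-t/(\sqrt2(1+t))$ lies in $[-1,1]$, a computation in this basis gives

$$1-p(t)=t\nabla\ell_0(p(t)),\quad\forall t\ge0.\tag{3.3}$$

From now on we write

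$$\psi(t)=\log|p(t)|,\qquad a=\frac{19}{36},\qquad\gamma=\frac23\Big(1+\frac1a\Big)=\frac{110}{57}<1.93.$$

**Lemma 3.1** *For $t\ge0$ we have $|p(t)-1|\le t$, $|p(t)|\ge(1+t)/10$, and*

$$|\psi'(t)|\le\frac{10}{1+t},\qquad-10\log(1+t)\le\psi(t)\le\log(1+t).\tag{3.4}$$

*Proof.* The first bound follows from $p(0)=1$ and $|p'|\le1$. For the second, use the $b$-component of (3.1) when $t\le4/3$ and the $\bar b$-component when $t\ge4/3$. These facts imply (3.4). $\square$

The next lemma is where $p(t)$ differs from $1-t$. Averaging against $t^{-1-a}$ is a classical device in the theory of the minimum modulus of entire functions [7]. For the multiplier $1-t$ the average of the logarithm is positive only when $a<\frac12$. For $p$ it remains positive beyond $\frac12$.

**Lemma 3.2** *There is $\eta\in(0,1)$ such that*

$$\int_1^\infty\psi(rs)\,r^{-1-a}\,dr\ge3\eta\int_1^\infty\log(1+rs)\,r^{-1-a}\,dr,\quad\forall s\ge0.\tag{3.5}$$

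*Proof.* Put

$$W(s)=\int_s^\infty\psi(t)\,t^{-1-a}\,dt,\qquad W_1(s)=\int_s^\infty\log(1+t)\,t^{-1-a}\,dt.$$

With $\omega=2^{-1/4}e^{i\pi/8}$, so that $\omega^2=(1+i)/2$, we have

$$|p(t)|^2=\frac12\Big((1-t)^2+\frac1{(1+t)^2}\Big)=\frac{|1+\omega t|^2\,|1-\omega t|^2}{(1+t)^2}.$$

Lemma 2.6 now yields

$$\frac{a\sin\pi a}{\pi}W(0)=2^{-a/4}\Big(\cos\frac{a\pi}8+\cos\frac{7a\pi}8\Big)-1>0.912\,(0.978+0.119)-1>0.$$

The function $|p|^2$ is strictly convex and unbounded, equals 1 at $0$, and has a negative derivative there. Hence $\psi<0$ on some interval $(0,t_*)$ and $\psi>0$ on $(t_*,\infty)$. So $W$ increases on $[0,t_*]$ and is positive afterwards, which shows that $W>0$ on $[0,\infty)$.

The ratio $W/W_1$ is thus continuous and positive on $[0,\infty)$. It tends to 1 at infinity, so its infimum is positive. The substitution $t=rs$ gives (3.5) for $s>0$, and the case $s=0$ is trivial. $\square$

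We now realize $p$ by a projected gradient step. Let $0<\delta\le1/30$ be a constant, to be fixed in Lemma 3.4, and set

$$m=\lceil20/\delta^2\rceil,\qquad c_0=\frac{\delta^8}{3200m^2}.$$

**Construction 1** Given $0<\lambda\le c_0$, let $\varepsilon=4\sqrt\lambda/\delta^2$. Let $G$ be the set of numbers $g=\exp(2\pi(j+il)/m)$, with $j,l\in\mathbb Z$, such that $|\log|g||\le2c_0/\lambda$. Denote its cardinality by $n$. Then $n\le2c_0m^2/\lambda$, and hence

$$n\varepsilon^2\le\delta^4/100.\tag{3.6}$$

For $g\in G$ define

$$c_g(z)=|g|\big(\ell_\delta(z/g)-\ell_\delta(0)\big),\qquad\text{so that}\qquad\nabla c_g(z)=\frac g{|g|}\nabla\ell_\delta(z/g).$$

Each $c_g$ is convex and 2-Lipschitz, and $c_g(0)=0$. In $H=\mathbb C\times\mathbb R^G$ put

$$C=\{(z,y):y_g\ge\varepsilon c_g(z)\ \ \forall g\in G\},\qquad X(z)=\big(z,(\varepsilon c_g(z))_{g\in G}\big).$$

Thus $X(z)$ is the point above $z$ at which all constraints are active. Define affine functions $L_0=0$ and

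$$L_g(z,y)=\frac{|g|}\varepsilon\Big(y_g+\frac{\delta^4}n\sum_{g'\in G}y_{g'}\Big)+|g|^2\ell_\delta(0),\quad g\in G.$$

Let $\varphi=\lambda\max_{g\in G\cup\{0\}}L_g$, let $e$ be its envelope from Lemma 2.4, and put

$$f(x)=e(x)+\frac{\delta\lambda}2\|x\|^2.$$

We call $(H,C,f,X(1))$ the *planar block* with parameter $\lambda$.

Since $\varphi\ge0=\varphi(0)$, this is a test problem, and $f$ is $\delta\lambda$-strongly convex. By (3.6),

$$|z|\le\|X(z)\|\le\sqrt2\,|z|.\tag{3.7}$$

We call $z\ne0$ *admissible* if $|\log|z||\le c_0/\lambda$. For admissible $z$ there is $g_0\in G$ with $|g_0-z|\le\delta^2|z|$, and at most $m^2$ points of $G$ lie within distance $\delta|z|$ of $z$.

**Lemma 3.3** *Let $z$ be admissible. There is a probability vector $(w_g)_{g\in G}$, supported where $|g-z|\le\delta|z|$, such that*

$$\nabla e(X(z))=\Big(0,\frac\lambda\varepsilon\nu\Big),\qquad\nu_g=w_g|g|+\frac{\delta^4}n\sum_{g'\in G}w_{g'}|g'|.\tag{3.8}$$

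*Moreover, $\|\nabla f(X(z))\|\ge c_0\sqrt\lambda\,|z|$.*

*Proof.* Let $x=X(z)$, and let $x'$ satisfy $\|x'-x\|\le8\lambda|z|/\varepsilon$. We first locate the indices that attain the maximum in $\varphi(x')$.

Since $\|\nabla L_g\|\le2|g|/\varepsilon$, we have $|L_g(x')-L_g(x)|\le\delta^4|g||z|$. Since $|c_{g'}(z)|\le2|z|$, the value $L_g(x)$ differs from $|g|^2\ell_\delta(z/g)$ by at most $2\delta^4|g||z|$. Therefore (3.2) gives

$$-\tfrac12|z-g|^2-3\delta^4|g||z|\le L_g(x')-\tfrac12|z|^2\le-\tfrac\delta2|z-g|^2+3\delta^4|g||z|.$$

These inequalities also hold for $g=0$.

Let $g$ be a maximizing index and put $d=|g-z|/|z|$. Comparing $g$ with $g_0$, and using $|g|\le(1+d)|z|$ and $|g_0|\le2|z|$, we obtain

$$d^2\le\delta^3(20+6d).$$

This forces $d\le1$, and then $d^2\le26\delta^3\le\delta^2$. So every maximizing index satisfies $|g-z|\le\delta|z|$.

Apply this first with $x'=x$. By Lemma 2.4, the vector $v=\nabla e(x)$ has norm at most $4\lambda|z|/\varepsilon$. We may therefore apply it again with $x'=x-2v$. As $v\in\partial\varphi(x-2v)$, the vector $v$ is a convex combination of the vectors $\lambda\nabla L_g$ with $|g-z|\le\delta|z|$. This is (3.8).

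Some $w_g$ is at least $m^{-2}$, so

$$\|v\|\ge\frac{\lambda|z|}{2m^2\varepsilon}\ge c_0\sqrt\lambda\,|z|.$$

Finally, $\langle v,x\rangle\ge0$ because $0$ minimizes the convex function $e$. Hence $\|v+\delta\lambda x\|\ge\|v\|$. $\square$

**Lemma 3.4** *The constant $\delta$ can be chosen so that the following holds for all $0<\lambda\le c_0$, all admissible $z$ and all $\tau\ge0$. There is $z^+\ne0$ such that*

$$P_C\big(X(z)-\tau\nabla f(X(z))\big)=X(z^+)$$

*and*

$$\big|\log|z^+/z|-\psi(\lambda\tau)\big|\le\eta\log(1+\lambda\tau).\tag{3.9}$$

*Proof.* Put $t=\lambda\tau$. By (3.8), the point to be projected is $(\tilde z,\tilde y)$, where

$$\tilde z=(1-\delta t)z,\qquad\tilde y_g=(1-\delta t)\varepsilon c_g(z)-t\nu_g/\varepsilon,$$

and

$$\sum_g\nu_g\le2|z|,\qquad\nu_g\ge\frac{\delta^4|z|}{2n}.\tag{3.10}$$

Its projection $(z^+,y^+)$ satisfies $y_g^+=\max\{\tilde y_g,\varepsilon c_g(z^+)\}$, and $z^+$ minimizes

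$$z'\mapsto\tfrac12|z'-\tilde z|^2+\tfrac12\sum_g\big(\varepsilon c_g(z')-\tilde y_g\big)_+^2.$$

Consequently,

$$\tilde z-z^+=\sum_g(\alpha_g)_+\nabla c_g(z^+),\qquad\alpha_g:=\varepsilon\big(\varepsilon c_g(z^+)-\tilde y_g\big).\tag{3.11}$$

We first show that all constraints are again active. Put $D=|z^+-z|+\delta t|z|$. Then $|\alpha_g-t\nu_g|\le2\varepsilon^2D$, so (3.10) and (3.11) give

$$D\le(4+2\delta)t|z|+4n\varepsilon^2D.$$

By (3.6), $D\le5t|z|$. Hence

$$|\alpha_g-t\nu_g|\le\frac{\delta^4t|z|}{10n}\le t\nu_g.\tag{3.12}$$

Thus every $\alpha_g$ is nonnegative, which means that $(z^+,y^+)=X(z^+)$.

We next compare $u=z^+/z$ with $p=p(t)$. All constants implied by $O(\cdot)$ below are absolute. Note that $|u-1|\le5t$, and so $|u-p|\le6t$. For $g$ in the support of $w$, put $u_g=z^+/g$. Then

$$|g/z-1|\le\delta,\qquad|u_g-u|\le2\delta(1+5t).$$

Divide (3.11) by $z$, and use (3.8), (3.12) and $|\nabla\ell_\delta-\nabla\ell_0|\le\delta$. This gives

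$$1-u=t\sum_gw_g\nabla\ell_0(u_g)+O(\delta t).$$

Subtracting this from (3.3), we find

$$u-p=-t\sum_gw_g\big(\nabla\ell_0(u_g)-\nabla\ell_0(p)\big)+O(\delta t).\tag{3.13}$$

If $t\le1$, we may replace each $u_g$ by $u$ in (3.13), at a cost $O(\delta t)$. Taking the inner product with $u-p$ and using the monotonicity of $\nabla\ell_0$ gives $|u-p|=O(\delta t)$.

If $t\ge1$, take the inner product of (3.13) with $u-p=(u_g-p)+(u-u_g)$. Monotonicity and $|\nabla\ell_0|\le2$ give

$$|u-p|^2\le8\delta t(1+5t)+O(\delta t^2)=O(\delta t^2).$$

In both cases $|u-p|\le K\sqrt\delta\,t$ with an absolute constant $K$. By Lemma 3.1,

$$|u/p-1|\le10K\sqrt\delta\,\frac t{1+t}.$$

Fix $\delta\le1/30$ with $20K\sqrt\delta\le\eta$. Then $|u/p-1|\le\frac12$, so $u\ne0$ and

$$\big|\log|u/p|\big|\le2|u/p-1|\le\frac{\eta t}{1+t}\le\eta\log(1+t).\qquad\square$$

## 4. Convergence analysis

We now combine blocks of three kinds. The first two limit the total length of the steps. The third converges only if that total length is large.

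Define the absolute constants

$$q=1+\frac\eta{10},\qquad R=\Big(1+\frac2{1-q^{-2}}\Big)^{1/2},\qquad c_1=\Big(\frac{c_0}{55}\Big)^{2/3},$$

$$B=\frac a\eta\Big(\int_1^\infty\log(Rr)\,r^{-1-a}\,dr+\frac5{a-1/2}\Big).$$

For a positive integer $N$ put

$$\Lambda=c_1N^{-2/3},\qquad\lambda_0=c_1N^{-\gamma},\qquad\mu=e^{-B}\lambda_0/110.$$

Fix $N_0$ such that $\Lambda\le c_0$ and $\log(R(N+1))\le N\sqrt\Lambda$ for all $N\ge N_0$.

**Construction 2** For $N\ge N_0$, take the direct sum of the following test problems.

(a) For $0\le j\le N$, the *scalar block* with $H=C=\mathbb R$, $f(x)=\xi_jx^2/2$ and $x^0=1/(N+1)$. Here $\xi_j$ is as in Lemma 2.5.

(b) For each integer $i\ge0$ with $\lambda_i:=q^i\lambda_0\le\Lambda$, the planar block with parameter $\lambda_i$, scaled by $\beta=q^{-i}$.

(c) The planar block with parameter $\mu$, scaled by $\beta=R$.

By (3.7) and the choice of $R$, the starting point of the sum satisfies

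$$R\le\|x^0\|\le\sqrt3\,R.\tag{4.1}$$

**Lemma 4.1** *Let $0\le k\le N$ and $\tau_0,\dots,\tau_{k-1}\ge0$. After $k$ iterations, at least one of the following holds:*

(i) *some scalar block is at a point of modulus at least $R$;*

(ii) *some planar block is at a point $\beta X(z)$, with $z$ admissible and $\beta|z|\ge0.9R$.*

*Proof.* Assume that (i) fails. Define

$$P(\xi)=\prod_{j<k}(1-\xi\tau_j),\qquad\Phi(\lambda)=\sum_{j<k}\log(1+\lambda\tau_j),\qquad\Psi(\lambda)=\sum_{j<k}\psi(\lambda\tau_j).$$

The scalar blocks are at the points $P(\xi_j)/(N+1)$, so $|P(\xi_j)|\le R(N+1)$. Since $\Phi(\lambda)=\log P(-\lambda)$, Lemma 2.5 and (3.4) give

$$\Psi(\lambda)\le\Phi(\lambda)\le5N\sqrt\lambda,\quad\forall\lambda\ge\Lambda.\tag{4.2}$$

We first show that the planar blocks remain admissible. For $\lambda\le\Lambda$, (4.2) implies

$$11\lambda\Phi(\lambda)\le11\Lambda\Phi(\Lambda)\le55N\Lambda^{3/2}=c_0.$$

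By (3.4) and (3.9), a step from an admissible point changes $\log|z|$ by at most $11\log(1+\lambda\tau_j)$. Starting from $z^0_\lambda=1$, induction on $j\le k$ shows that the block with parameter $\lambda$ is at $\beta X(z_\lambda^j)$, where

$$\big|\log|z_\lambda^j|\big|\le11\Phi(\lambda)\le c_0/\lambda.\tag{4.3}$$

Summing (3.9) over the steps gives

$$\log|z_\lambda^k|\ge\Psi(\lambda)-\eta\Phi(\lambda).\tag{4.4}$$

If a block of type (b) satisfies (ii), we are done. Otherwise $|z_{\lambda_i}^k|\le Rq^i$ for every $i$. For $\lambda\in[\lambda_0,\Lambda]$, choose $i$ with $\lambda_i\le\lambda<q\lambda_i$. The function $\Phi$ is increasing and concave with $\Phi(0)=0$, so $\Phi(\lambda)\le q\Phi(\lambda_i)$. By (3.4),

$$\Psi(\lambda)-\Psi(\lambda_i)\le10\big(\Phi(\lambda)-\Phi(\lambda_i)\big)\le\eta\Phi(\lambda_i).$$

Together with (4.4), this yields

$$\Psi(\lambda)-2\eta\Phi(\lambda)\le\log(R\lambda/\lambda_0),\quad\forall\lambda\in[\lambda_0,\Lambda].\tag{4.5}$$

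We next bound the total length of the steps. Apply (3.5) with $s=\lambda_0\tau_j$ and sum over $j$. Then use (4.5) for $r\le\Lambda/\lambda_0$ and (4.2) for larger $r$. Since $a>\frac12$, we obtain

$$\begin{aligned}\frac\eta a\Phi(\lambda_0)&\le\eta\int_1^\infty\Phi(r\lambda_0)\,r^{-1-a}\,dr\\&\le\int_1^\infty\big(\Psi(r\lambda_0)-2\eta\Phi(r\lambda_0)\big)\,r^{-1-a}\,dr\\&\le\int_1^\infty\log(Rr)\,r^{-1-a}\,dr+\frac{5N\sqrt\Lambda}{a-1/2}\Big(\frac{\lambda_0}\Lambda\Big)^a.\end{aligned}$$

By the definition of $\gamma$ we have $(\lambda_0/\Lambda)^a=N^{-2/3}$, while $N\sqrt\Lambda\le N^{2/3}$. Hence $\Phi(\lambda_0)\le B$, and

$$\lambda_0\sum_{j<k}\tau_j\le\prod_{j<k}(1+\lambda_0\tau_j)\le e^B.$$

Finally, $\Phi(\mu)\le\mu\sum_{j<k}\tau_j\le1/110$. By (4.3), $|z_\mu^k|\ge e^{-1/10}>0.9$. So the block of type (c) satisfies (ii). $\square$

**Theorem 4.2** *Let $\gamma=110/57$. There is an absolute constant $c>0$ with the following property. For every $N\ge1$ there is a test problem of dimension $O(N^\gamma)$, with $\|x^0\|=1$ and with $f$ strongly convex of modulus $cN^{-\gamma}$, whose iterates satisfy*

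$$\|x^k\|>\frac12,\qquad\|(I-T)x^k\|\ge cN^{-\gamma/2}$$

*for every $k\le N$ and all nonnegative step-sizes.*

*Proof.* It suffices to treat $N\ge N_0$, since the problem for $N_0$ serves for smaller $N$ after decreasing $c$. Use Construction 2.

Every block is $\delta\mu$-strongly convex, and $\mu$ is a constant multiple of $N^{-\gamma}$. A planar block has dimension $O(1/\lambda)$, so the total dimension is $O(N^\gamma)$.

By Lemma 4.1, (3.7) and (4.1), we have $\|x^k\|\ge0.9R>\frac12\|x^0\|$. In case (i) of Lemma 4.1, $\|\nabla f(x^k)\|\ge\Lambda R$. In case (ii), Lemma 3.3 gives $\|\nabla f(x^k)\|\ge0.9c_0\sqrt\mu\,R$. Both bounds are at least a constant multiple of $N^{-\gamma/2}\|x^0\|$. Scaling by $1/\|x^0\|$ finishes the proof. $\square$

**Corollary 4.3** *There is $c'>0$ such that, for every sufficiently large $\kappa$, some finite-dimensional test problem with $\kappa^{-1}$-strongly convex $f$ has the following property. For all nonnegative step-sizes, (1.5) needs at least $c'\kappa^{57/110}$ iterations to halve the distance to the solution.*

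*Proof.* Apply Theorem 4.2 with $N=\lfloor(c\kappa)^{1/\gamma}\rfloor$. $\square$

By contrast, (1.4) with $\tau_k=1$ and $\theta_k=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ needs only $O(\sqrt\kappa\log\kappa)$ iterations [5, Theorem 10.42].

We now remove the dependence of the problem on $N$.

**Theorem 4.4** *There are a constant $c>0$ and a test problem in a separable Hilbert space, with $\|x^0\|\le1$ and unique solution $0$, such that the following hold for $A=I$, $U=P_C$ and $T=I-\nabla f$.*

(i) *For every $k\ge1$ and all $\tau_0,\dots,\tau_{k-1}\ge0$, the Censor-Segal algorithm (1.2) satisfies*

$$\|(I-T)x^k\|\ge ck^{-0.965},\qquad f(x^k)\ge ck^{-1.93}.$$

(ii) *With $\tau_k=1$ and Nesterov's parameters, the inertial algorithm (1.4) satisfies*

$$\|(I-T)x^k\|\le\frac2{k+1},\qquad f(x^k)\le\frac2{(k+1)^2}.$$

*Proof.* For $j\ge1$, take the problem of Theorem 4.2 with $N=2^j$ and scale it by $1/(j+1)$. The direct sum of these problems is a test problem with $\|x^0\|\le1$. Each summand is strongly convex, so $0$ is the only solution.

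Given $k$, choose $j$ with $2^{j-1}\le k<2^j$. The $j$-th summand alone shows that $\|\nabla f(x^k)\|$ is at least a constant multiple of

$$\frac{(2k)^{-\gamma/2}}{2+\log_2k}.$$

Since $\gamma/2=55/57<0.965$, the first inequality in (i) follows. The second follows from $f\ge\frac12\|\nabla f\|^2$, which is (2.1) with $x=0$. Assertion (ii) is (1.6). $\square$

**Remark 4.5** Theorem 4.4(i) bounds the infimum over all $(\tau_0,\dots,\tau_{k-1})\in[0,\infty)^k$. It therefore applies to (1.3) with any $\rho_k\ge0$, to Barzilai-Borwein steps, and to exact or inexact line searches along the projection arc. It also holds for every realization of a randomized rule, and for schedules optimized for this particular problem and this particular $k$.

## 5. An application

When an SFP has no solution, for instance because the data are noisy, the CQ algorithm

$$x^{k+1}=P_C\big(x^k-\tau_kA^*(I-P_Q)Ax^k\big)\tag{5.1}$$

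is used to minimize $E(x)=\frac12\|(I-P_Q)Ax\|^2$ over $C$; see [9]. If $\|A\|\le1$ and a minimizer lies within distance 1 of $x^0$, the inertial version comes within $2/(k+1)^2$ of the minimum [6]. We show that (5.1) cannot match this. The passage from $f$ to a set $Q$ is a convex interpolation argument in the spirit of [18].

**Theorem 5.1** *There is $c>0$ with the following property. For every $N\ge1$ there are a finite-dimensional inconsistent SFP with $\|A\|\le1$ and a point $x^0\in C$ with $\|x^0\|=1$, such that $0$ minimizes $E$ over $C$ and the iterates (5.1) satisfy*

$$E(x^k)-E(0)\ge cN^{-110/57}$$

*for every $k\le N$ and all nonnegative step-sizes.*

*Proof.* We may assume $N\ge N_0$. We keep the set $C$ of Construction 2 and define $A$ and $Q$ block by block. On a scalar block take $A=\sqrt{\xi_j/2}$ and $Q=\{0\}$, so that $E=f/2$.

Now consider a scaled planar block, with function $f$ and modulus of strong convexity $\sigma>0$. Let $\Omega$ be a closed ball about $0$ that contains $\beta X(z)$ for every admissible $z$. For $r>0$ and $x\in\Omega$, put

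$$Ax=(x,0),\qquad V(x)=\big(\tfrac12\nabla f(x),s(x)\big),\qquad s(x)=\big(r^2+f(x)-\tfrac14\|\nabla f(x)\|^2\big)^{1/2}.$$

Then $\|V(x)\|^2=r^2+f(x)$. The function $f-\frac14\|\nabla f\|^2$ is nonnegative and Lipschitz on $\Omega$. We can therefore take $r$ so large that $s$ is $(\sqrt\sigma/2)$-Lipschitz there.

For $x,x'\in\Omega$ let $\Delta=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. Averaging (2.1) with the strong convexity inequality gives

$$\Delta\ge\tfrac14\|\nabla f(x')-\nabla f(x)\|^2+\tfrac\sigma4\|x'-x\|^2\ge\|V(x')-V(x)\|^2.$$

It follows that

$$\big\langle V(x),\,(Ax'-V(x'))-(Ax-V(x))\big\rangle=\tfrac12\big(\|V(x')-V(x)\|^2-\Delta\big)\le0.$$

Let $Q$ be the closed convex hull of $\{Ax-V(x):x\in\Omega\}$. The last inequality says that $P_QAx=Ax-V(x)$ for $x\in\Omega$. Thus, on $\Omega$,

$$A^*(I-P_Q)Ax=\tfrac12\nabla f(x),\qquad E(x)=\tfrac12r^2+\tfrac12f(x).$$

In particular, the convex function $E$ of this block has zero gradient at $0$ and is minimized there.

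Take the direct sum of the mappings $A$ and the product of the sets $Q$. The proof of Lemma 4.1 evaluates planar blocks only at admissible points. It therefore applies to (5.1), with $\tau_j/2$ in place of $\tau_j$.

Hence some block is at a point $x$ with $\|x\|\ge0.9R$, at which it contributes $\frac12f(x)\ge\frac14\delta\mu(0.9R)^2$ to $E(x^k)-E(0)$. The other contributions are nonnegative. Scaling $C$, $Q$ and $x^0$ by $1/\|x^0\|$ and using (4.1) gives the result. $\square$

## References

[1] *Adaptive gradient descent breaks the silver rate,* preprint, arXiv:2612.38130.

[2] J.M. Altschuler, P.A. Parrilo, *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule,* arXiv:2309.07879.

[3] J.M. Altschuler, P.A. Parrilo, *Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule,* arXiv:2412.05790.

[4] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces,* Springer, 2011.

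[5] A. Beck, *First-Order Methods in Optimization,* SIAM, 2017.

[6] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems,* SIAM J. Imaging Sci., **2**(2009), 183-202.

[7] R.P. Boas, *Entire Functions,* Academic Press, 1954.

[8] J. Bok, J.M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes,* arXiv:2412.05497.

[9] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem,* Inverse Problems, **18**(2002), 441-453.

[10] Y. Censor, A. Segal, *The split common fixed point problem for directed operators,* J. Convex Anal., **16**(2009), 587-600.

[11] H. Cui, H. Zhang, L. Ceng, *An inertial Censor-Segal algorithm for split common fixed-point problems,* Fixed Point Theory, **22**(2021), 93-104.

[12] D. Davis, D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions,* SIAM J. Optim., **29**(2019), 207-239.

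[13] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang, *New results on the Polyak stepsize: Tight convergence analysis and universal function classes,* arXiv:2512.06231.

[14] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms,* Inverse Problems, **28**(2012), 085004.

[15] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent,* preprint, 2026.

[16] *On randomization in smooth convex optimization and beating the silver exponent,* preprint, arXiv:2612.42935.

[17] T.J. Rivlin, *Chebyshev Polynomials,* 2nd ed., Wiley, 1990.

[18] A.B. Taylor, J.M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods,* Math. Program., **161**(2017), 307-345.

[19] D. Young, *On Richardson's method for solving linear systems with positive definite matrices,* J. Math. and Phys., **32**(1953), 243-255.
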